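# Batch Experimental Design with Shared Replicates: The Minimax Regret of Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In many experiments a replicate is a reusable object, such as a dataset or a random seed, and several conditions can be tested on the same one. A fixed budget must then be divided between *testing more conditions on each replicate* and *drawing more replicates*. We solve this allocation problem, up to logarithmic factors, when replicates are random functions from an arbitrary finite class. With $N$ evaluations in batches of size $\mathbb B$, the minimax regret, in the worst case over candidate sets and known costs, is
$$\widetilde\Theta\big(D\sqrt N+W+\mathbb B\big).$$
Here $D$ and $W$ are two leave-one-out parameters of the class, and the logarithms involve only $N$ and the number of conditions. The parameter $W$ characterizes the regret when all replicates are identical, so the costs of search and of randomness add. Our algorithm, *Multilevel Elimination with Shared Replicates* (MESR), uses many sparsely evaluated replicates and a few densely evaluated ones. This imbalance is necessary: giving every replicate the same number of conditions can raise the regret from $\widetilde{\mathcal O}(\sqrt N)$ to $\Omega(N^{2/3})$. The upper bound extends to risk-averse objectives, including mean-variance and conditional value at risk, without a model of the variance.

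## 1 Introduction

Experimental design problems with large noise require each condition to be replicated, and replication competes with exploration for the budget. Dai et al. [1] studied this trade-off in batch Bayesian optimization (BO). They choose the number of replications according to the noise variance, and they treat both risk-neutral and risk-averse objectives. Their analysis gives every evaluation independent noise. Under that assumption the cost of search multiplies the cost of noise: the optimal regret for a kernel with information gain $\Gamma_N$ is about $\sqrt{N\Gamma_N}$ [2, 3].

Their AutoML application has more structure. Its noise is the variation of accuracy across classification tasks, so a replicate is a task, and any hyperparameter configuration can be run on any task. The same holds for simulation seeds and for instances in algorithm configuration. A few evaluations on one replicate then predict many others on that replicate. This turns the trade-off of [1] into a sharper question: *how many conditions should each replicate receive, and what regret does the best allocation achieve?* An answer confined to smooth models would be of limited use, because the response of a single task is often discontinuous or simply pass/fail.

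In this work, we answer the question for every finite class of responses, however large. Two parameters determine the answer (Sec. 2). The *leave-one-out width* $W$ measures how much one outcome can change while the others are held fixed. The *leave-one-out deviation* $D$ measures how random one outcome can remain given the others. MESR has regret $\widetilde{\mathcal O}(D\sqrt N+W+\mathbb B)$ for every distribution of replicates, and we prove a matching lower bound for every class (Sec. 3). MESR spends about equal shares of its budget on replicates evaluated at roughly $1,2,4,8,\ldots$ conditions. We show that no single number of conditions per replicate can replace this schedule.

For risk-averse optimization, we give a variant named Risk-MESR (Sec. 4). It estimates the outcome distribution at every condition with the same design.

Finally, we compute the two parameters for several classes (Sec. 5). For pass/fail outcomes, the regret is $\widetilde\Theta(\sqrt{vN}+\mathfrak s+\mathbb B)$, where $v$ is the VC dimension and $\mathfrak s$ is the star number.

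## 2 Background

Let $\mathcal X$ be a finite set of conditions and let $\mathcal F\subset[0,1]^{\mathcal X}$ be a known finite class. Finiteness holds whenever outcomes are recorded to finite precision, and our general bounds do not depend on $|\mathcal F|$. To fix the scale, we assume that some condition takes both values $0$ and $1$ on $\mathcal F$.

The *replicates* $F_1,F_2,\ldots$ are independent draws from an unknown distribution $P$ on $\mathcal F$. Evaluating condition $x$ on replicate $i$ returns $F_i(x)$, and a replicate may be revisited later. The mean $f(x)=\mathbb E_PF(x)$ need not belong to $\mathcal F$. The variance of $F(x)$ is unknown and may depend on $x$.

A *problem* consists of a candidate set $A\subset\mathcal X$, a sign $s\in\{-1,1\}$ indicating whether outcomes are losses or gains, and known costs $c:A\to[-1,1]$. The payoff of $x\in A$ is $h(x)=sf(x)-c(x)$. An action either evaluates some $x\in A$ on some replicate or leaves the slot idle. The idle action $\bot$ reveals nothing and has $h(\bot)=0$. Taking $s=1$ and $c=0$ gives plain maximization of $f$.

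In each of $T$ iterations, a policy selects $\mathbb B$ actions and then observes their results. With $N=T\mathbb B$ and actions $a_1,\ldots,a_N$, define
$$R=\sum_{t=1}^N\Big[\max_{a\in A\cup\{\bot\}}h(a)-h(a_t)\Big],\qquad R^*=\sup_{(A,s,c)}\ \inf_{\text{policy}}\ \sup_P\ \mathbb ER .$$
Every evaluation is charged. The batch cumulative regret of [1], which charges only the best action of each batch, is at most $R/\mathbb B$.

Write $F_S$ for the restriction of $F$ to $S$. Let $I(x\mid F_S)$ be the smallest interval containing $\{G(x):G\in\mathcal F,\ G_S=F_S\}$, and let $w(x\mid F_S)$ be its length. Let $\operatorname{sd}_P(x\mid F_S)$ be the conditional standard deviation of $F(x)$ given $F_S$ under $P$.

**Definition 2.1.** The leave-one-out width and deviation of $\mathcal F$ are
$$W=\max_{U,F}\sum_{x\in U}w(x\mid F_{U\setminus x}),\qquad D=\max_{U,P}\frac1{\sqrt{|U|}}\sum_{x\in U}\mathbb E_P\operatorname{sd}_P(x\mid F_{U\setminus x}).$$
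The maxima range over $U\subset\mathcal X$ with $1\le|U|\le N$, over $F\in\mathcal F$, and over distributions $P$ on $\mathcal F$.

Our choice of scale gives $W\ge1$ and $D\ge1/2$. We put $L=\log(2|\mathcal X|N)$ and $\ell=\lceil\log_2(|\mathcal X|N^2)\rceil$. The letter $C$ denotes absolute constants, and $\widetilde{\mathcal O},\widetilde\Theta$ hide only absolute constants and powers of $L$.

## 3 MESR

We first describe MESR (Sec. 3.1) and then show that it is optimal (Sec. 3.2).

### 3.1 The MESR Algorithm

MESR is built from predictors that reconstruct a single replicate from a few evaluations (proof in Appendix A).

**Lemma 3.1.** *Let $N\ge4$, let $1\le k<N$ be an integer, and let $\mu$ be a distribution on $A'\subset\mathcal X$. There is a randomized procedure that evaluates one replicate $F$ at no more than $2k\ell$ conditions of $A'$, in at most $2\ell$ stages, and returns $Y_k:A'\to[0,1]$ such that, for every $F\in\mathcal F$,*

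*(a) $\mathbb E_{x\sim\mu}\mathbb E\,(Y_k(x)-F(x))^2\le5D^2/k$;*

*(b) $\mathbb P\big(\max_{x\in A'}|Y_k(x)-F(x)|>2W/k\big)\le N^{-2}$.*

We also set $Y_{1/2}=0$, which satisfies (a) and (b) with $k=1/2$.

Algorithm 1 combines these predictors by multilevel Monte Carlo [4, 5]. It estimates $\mathbb E\,u(F(x))$ for every condition $x$ and every $u$ in a family $\mathcal U$.

> **Algorithm 1: Estimate$(A',\mathcal U,\varepsilon)$.**
>
> **Input:** $A'\subset\mathcal X$; accuracy $\varepsilon\in[4W/N,1]$; a family $\mathcal U$ of at most $N$ functions on $[0,1]$, each $1$-Lipschitz with $u(0)=0$.
>
> 1. Set $J=\lceil\log_2(2W/\varepsilon)\rceil$, $\ n=600(J+1)D^2/\varepsilon^2+12W/\varepsilon$ and $Q=\lceil9\log(2|\mathcal X|N^3)\rceil$.
> 2. Give every pair $(x,u)\in A'\times\mathcal U$ weight $1$. Repeat lines 3–6 for $Q$ rounds.
> 3. Let $\mu$ be the marginal on $A'$ of the normalized weights.
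> 4. For $j=0,\ldots,J$, draw $n_j=\lceil n/2^j\rceil$ new replicates. On each, run both $Y_{2^j}$ and $Y_{2^{j-1}}$ for $\mu$. All runs proceed in parallel.
> 5. For each replicate $i$, of level $j$, clip $u(Y_{2^j}(x))-u(Y_{2^{j-1}}(x))$ to $[-6W/2^j,\,6W/2^j]$ and divide by $n_j\varepsilon$. Call the result $Z_i(x,u)$.
> 6. For each pair, record $\varepsilon\sum_iZ_i(x,u)$. If $\sum_iZ_i(x,u)^2>1$, *flag* the pair and double its weight.
> 7. Return, for each pair, a median of its $Q$ recorded values.

Property (a) controls the variance only on average over $\mu$. Line 6 therefore moves $\mu$ toward the conditions that are still noisy. Property (b) ensures that large unflagged errors are unlikely at *every* condition.

> **Algorithm 2: MESR.**
>
> 1. Make all of $A\cup\{\bot\}$ active and set $\varepsilon=1$.
> 2. While $\varepsilon\ge4W/N$ and some condition is active, run lines 3–4 as one phase.
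> 3. Run Algorithm 1 on the active conditions with $\mathcal U=\{y\mapsto y\}$ to obtain $\hat f$. Set $\hat h=s\hat f-c$ and $\hat h(\bot)=0$.
> 4. Deactivate every action whose $\hat h$ is more than $14\varepsilon$ below the largest active value. Halve $\varepsilon$.
> 5. Spend the remaining budget on any active action.

The evaluations of each stage are split into batches of size $\mathbb B$, and the last batch is filled with any active action. The algorithm stops when $N$ actions have been taken.

### 3.2 Theoretical Analysis of MESR

The next two theorems determine the minimax regret (proofs in Appendices B and C).

**Theorem 3.2 (MESR).** *For every class, every problem and every $P$, MESR satisfies*
$$\mathbb ER\le C\big(L^2D\sqrt N+L^4W+L^2\mathbb B\big).$$

**Theorem 3.3 (Lower bound).** *For every class,*
$$R^*\ge\tfrac1{68}\big(D\sqrt N+W+\mathbb B\big).$$

Hence $R^*=\widetilde\Theta(D\sqrt N+W+\mathbb B)$. The batch cumulative regret of MESR is $\widetilde{\mathcal O}(D\sqrt{T/\mathbb B}+W/\mathbb B+1)$. The algorithm and Theorem 3.2 remain valid with upper bounds in place of $D$ and $W$.

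**Identical Replicates.** Suppose that $\mathbb B=1$ and that $P$ is known to be a point mass, so the problem is noise-free. The minimax regret is then $\widetilde\Theta(W)$. The lower bound is Lemma C.1. For the upper bound, replace Algorithm 1 by a single run of $Y_{2^J}$, which has accuracy $\varepsilon$ and costs at most $8\ell W/\varepsilon$ evaluations. Thus random replicates add only the term $D\sqrt N$ to the noise-free regret, up to logarithms.

**Guideline on the Allocation.** Level $j$ of Algorithm 1 uses about $n/2^j$ replicates and up to $3\ell2^j$ evaluations on each. Every level therefore receives about the same budget. At accuracy $\varepsilon$, the most densely evaluated replicates receive $\widetilde{\mathcal O}(W/\varepsilon)$ conditions.

**Improvement over Uniform Allocation.** One might hope to choose a single good number of conditions per replicate. This can be polynomially worse (proof in Appendix D).

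**Theorem 3.4.** *Let $b\ge2$ be a power of two, $N=b^3$ and $\mathbb B=1$. There are a class and a problem on which MESR has expected regret $\widetilde{\mathcal O}(\sqrt N)$, while $\sup_P\mathbb ER\ge N^{2/3}/25$ for every policy that*

*(i) never evaluates a replicate at more than $b$ conditions, or*

*(ii) never uses more than $N/b$ replicates.*

For any fixed $b'$, a policy that evaluates each of its replicates at exactly $b'$ conditions falls under (i) or (ii). Case (i) also covers unshared replicates and paired comparisons.

## 4 Risk-MESR

We now let the payoff be $h(x)=\rho(\nu_x)-c(x)$, where $\nu_x$ is the law of $F(x)$ and $\rho$ is a known functional with values in $[-1,1]$. Put $u_t(y)=\min(y,t)$. For $\Lambda\ge1$, call $\rho$ *$\Lambda$-stable* if all laws $\nu,\nu'$ on $[0,1]$ satisfy
$$|\rho(\nu)-\rho(\nu')|\le\Lambda\sup_{t\in[0,1]}|\mathbb E_\nu u_t-\mathbb E_{\nu'}u_t|.$$

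The mean-variance objective $\omega\,\mathbb Ey-(1-\omega)\operatorname{Var}y$ of [1] is $6$-stable for $\omega\in[0,1]$, since $y=u_1(y)$ and $y^2=2\int_0^1(u_1(y)-u_t(y))\,dt$. The conditional value at risk at level $\alpha$ equals $\max_{t\in[0,1]}[t-(t-\mathbb Eu_t)/\alpha]$, so it is $(1/\alpha)$-stable.

Risk-MESR changes lines 3–4 of Algorithm 2. It runs Algorithm 1 with $\mathcal U=\{u_\varepsilon,u_{2\varepsilon},\ldots,u_1\}$. For each $x$ it selects a law $\hat\nu_x$ that matches all the estimates within $7\varepsilon$, or any law if none exists. It then uses $\hat h(x)=\rho(\hat\nu_x)-c(x)$ and the elimination threshold $30\Lambda\varepsilon$. This gives the following guarantee (proof in Appendix B).

**Theorem 4.1 (Risk-MESR).** *For every class, every $\Lambda$-stable $\rho$, and all $A$, $c$ and $P$,*
$$\mathbb ER\le C\Lambda\big(L^2D\sqrt N+L^4W+L^2\mathbb B\big).$$

The analyses in [1, 6] place the variance function in a second reproducing kernel Hilbert space (RKHS). Here the class $\mathcal F$ is the only modeling assumption, and mean-variance optimization has the same guarantee as mean optimization up to a constant.

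## 5 Examples

The table applies Theorems 3.2 and 3.3 with $\mathbb B=1$. We assume $v,\mathfrak s,p\le N$.

| Responses of a single replicate | $D$ | $W$ | $R^*$ |
|---|---|---|---|
| Pass/fail, VC dimension $v$, star number $\mathfrak s$ | $\Theta(\sqrt v)$ | $\mathfrak s$ | $\widetilde\Theta(\sqrt{vN}+\mathfrak s)$ |
| One of $M$ known functions | $\le\sqrt{\log M}$ | $\le M$ | $\widetilde{\mathcal O}(\sqrt{N\log M}+M)$ |
| Determined by any $p$ conditions | $\le\sqrt p/2$ | $\le p$ | $\widetilde{\mathcal O}(\sqrt{pN})$ |
| Nondecreasing on an ordered set | $\le1$ | $\le2$ | $\widetilde\Theta(\sqrt N)$ |
| RKHS norm at most $B$, kernel bounded by $1$ | $\le B$ | $W$ | $\widetilde{\mathcal O}(B\sqrt N+W)$ |

Several rows use the following consequence of the Cauchy–Schwarz and Jensen inequalities:
$$D^2\le\max_{U,P}\sum_{x\in U}\mathbb E\operatorname{Var}\big(F(x)\mid F_{U\setminus x}\big).\tag{1}$$

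**Pass/Fail Outcomes.** The star number [7] is the largest size of a set $U$ such that some $F\in\mathcal F$ has, for each $x\in U$, a member of $\mathcal F$ differing from it on $U$ exactly at $x$. Hence $W=\mathfrak s$. Haussler [8] proved that the sum in (1) is at most $v$. The uniform distribution over the patterns on a shattered set gives $D\ge\sqrt v/2$.

**Finitely Many Response Types.** Consider a discrete variable with values in $[0,1]$, largest atom $p_0$ and entropy $H$. Its variance is at most $1-p_0\le\log(1/p_0)\le H$. By the chain rule, the sum in (1) is at most
$$\sum_{x\in U}H(F(x)\mid F_{U\setminus x})\le H(F_U)\le\log M.\tag{2}$$
Each $x$ with positive width requires its own member of $\mathcal F$, so $W\le M$.

**Responses Determined by Few Conditions.** All leave-one-out widths vanish when $|U|>p$, which gives both bounds. An example is a class of $r$-sparse linear responses whose feature matrix has no zero $2r\times2r$ minor, with $p=2r$. The bound does not depend on the ambient dimension, although $f$ may be dense.

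**Monotone Responses.** The width at $x$ is at most the increment of $F$ between the two neighbors of $x$ in $U$, with values $0$ and $1$ used at the ends. Hence $W\le2$, and $D\le W/2$ holds for every class.

**Kernel Responses.** Let $\kappa$ be the kernel. Visit $U$ in any order, start from $g=0$, and update $g\leftarrow g+(F(x)-g(x))\kappa(x,\cdot)$. Each step lowers $\|g-F\|^2$ by at least the squared prediction error. These squared errors therefore sum to at most $B^2$, and so does the sum in (1).

## 6 Related Works

The trade-off between replication and exploration under independent noise is studied in [1, 9, 10], and risk-averse kernel optimization in [1, 6, 11]. Sharing replicates is known in simulation as using common random numbers, and Pearce et al. [12] built a BO acquisition rule around it.

Guarantees for several evaluations of the same function are known for particular structures. These include convex losses [13, 14] and tree-structured similarities between arms [15]. The closest precedent for our estimator is multilevel parametric integration, analyzed for smoothness classes by Heinrich and Sindambiwe [4] and for $L_p$ classes by Heinrich [16]. With one evaluation per draw, Bubeck et al. [17] showed that sparse bandits need only an additive dependence on the number of arms, and Ezer et al. [18] studied random linear responses. The decision-estimation coefficient [19] bounds the regret of general interactive problems through a min-max program over decisions and models. To our knowledge, no earlier work gives explicit matching rates for shared replicates over arbitrary classes.

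Our proofs borrow several ideas. The width $W$ is a weighted version of the star number of Hanneke and Yang [7], and Lemma 3.1(b) follows the disagreement-based approach of [20]. Sums of leave-one-out conditional variances appear in Haussler's packing bound [8]. The doubling of weights is Clarkson's [21]. Defining $D$ through conditional *standard deviations* is what lets our bounds meet for every class. It yields perturbations that reveal little per evaluation, even to a policy that first searches for the most informative replicates.

## 7 Conclusion

We have determined the minimax regret of batch experimental design with shared replicates for every finite class of responses, up to logarithmic factors. The optimal design mixes many numbers of conditions per replicate, and it also supports risk-averse optimization.

There are three limitations. First, the lower bound is a worst case over candidate sets, signs and costs, so a particular problem can be easier. Second, an evaluation is exact once its replicate is fixed, so the independent Gaussian noise model of [1] is not a special case. Third, the predictors of Lemma 3.1 come from a minimax argument and need not be efficiently computable. Adding measurement noise and finding efficient predictors are natural next steps.

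## Appendix A: Proof of Lemma 3.1

We use the following scheme twice. Start with the unresolved set $E=A'$. In each of $\ell$ stages, evaluate a uniformly random $k$-subset $S$ of $E$, or all of $E$ if $|E|\le k$. Then remove from $E$ the conditions that pass a test. Evaluated conditions will always pass.

Suppose that in each stage, given the past, a uniform $x\in E\setminus S$ fails the test with probability at most $1/2$. Then $\mathbb E|E|$ at least halves in each stage, so at the end
$$\mathbb P(E\ne\emptyset)\le|\mathcal X|2^{-\ell}\le N^{-2}.\tag{3}$$
To check this condition we use a symmetry: given $U=S\cup\{x\}$, the point $x$ is uniform on $U$. Note that $|U|=k+1\le N$.

**Step 1: mean squared error for a known prior.** Let $F$ be drawn from a known distribution $\pi$ on $\mathcal F$. A condition passes if its current posterior standard deviation is at most $2D/\sqrt k$. At that moment its prediction $Y'(x)$ is permanently set to its posterior mean. Conditions that never pass receive $Y'(x)=0$.

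Let $\pi'$ be the posterior at the start of a stage. It is a distribution on $\mathcal F$, so the symmetry and Definition 2.1 give
$$\mathbb E\operatorname{sd}_{\pi'}(x\mid F_S)\le D/\sqrt{k+1}.$$
By Markov's inequality, $x$ fails with probability at most $1/2$, and (3) holds. Conditioning on the history up to the stage at which a condition passes, we obtain for every $x\in A'$
$$\mathbb E_{F\sim\pi}\mathbb E\,(Y'(x)-F(x))^2\le\frac{4D^2}k+\frac1{N^2}\le\frac{5D^2}k.\tag{4}$$
The last step uses $D\ge1/2$, $k<N$ and $N\ge4$.

**Step 2: removing the prior.** Consider all randomized procedures with at most $\ell$ stages, at most $k$ evaluations in $A'$ per stage, and output in $[0,1]^{A'}$. Associate with each its risk vector
$$\Big(\mathbb E_{x\sim\mu}\mathbb E\,(Y'(x)-F(x))^2\Big)_{F\in\mathcal F}.$$
There are finitely many deterministic evaluation trees, and the outputs at their leaves range over a compact set. The risk vectors therefore form the convex hull of a compact subset of $\mathbb R^{\mathcal F}$.

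By (4), every $\pi$ admits a risk vector whose $\pi$-average is at most $5D^2/k$. The minimax theorem then gives one procedure whose risk is at most $5D^2/k$ for every $F$. From now on $Y'$ denotes its output.

**Step 3: uniform error.** Fix $F\in\mathcal F$ and run the scheme again. Let $O$ be the set evaluated so far in this run. A condition passes if $w(x\mid F_O)\le2W/k$. Widths do not increase as $O$ grows, and the symmetry gives
$$\mathbb E\,w(x\mid F_S)\le W/(k+1).$$
So (3) holds again by Markov's inequality.

Let $Y_k(x)$ be the projection of $Y'(x)$ onto the final interval $I(x\mid F_O)$. This interval contains $F(x)$, so projection does not increase the error, which proves (a). If $E$ is empty at the end, every interval has length at most $2W/k$, which proves (b). The two runs use at most $2k\ell$ evaluations and $2\ell$ stages. ∎

## Appendix B: Proofs of Theorems 3.2 and 4.1

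We first analyze Algorithm 1.

**Lemma B.1.** *With probability at least $1-N^{-2}$, Algorithm 1 estimates $\mathbb E_Pu(F(x))$ within $7\varepsilon$ for all $(x,u)\in A'\times\mathcal U$. Including the filling of batches, it takes at most*
$$C\big(L^4D^2/\varepsilon^2+L^3W/\varepsilon+L^2\mathbb B\big)$$
*actions.*

*Proof.* The range of $\varepsilon$ gives $N\ge4$ and $2^J<4W/\varepsilon\le N$, so Lemma 3.1 applies at every level. Fix a round and condition on all earlier rounds. For a fixed pair $(x,u)$, the variables $Z_i=Z_i(x,u)$ are independent, and
$$|Z_i|\le\frac{6W}{n\varepsilon}\le\frac12 .$$

*Bias.* Without clipping, the expectation of $\varepsilon\sum_iZ_i$ telescopes to $\mathbb E\,u(Y_{2^J}(x))$. By Lemma 3.1(b), this is within $\varepsilon+N^{-2}$ of $\mathbb E\,u(F(x))$.

At level $j$, clipping has an effect only if one of the two predictors violates its error bound in (b). This has probability at most $2N^{-2}$, and clipping changes the difference by at most $1$. Since $J+1\le N$ and $\varepsilon\ge4/N$,
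$$\Big|\varepsilon\sum_i\mathbb EZ_i-\mathbb E\,u(F(x))\Big|\le\varepsilon+\frac{2(J+1)+1}{N^2}\le2\varepsilon.\tag{5}$$

*Unflagged errors are rare for every pair.* For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence
$$\mathbb E\exp\Big(\sum_i(Z_i-\mathbb EZ_i-Z_i^2)\Big)\le\prod_i(1+\mathbb EZ_i)e^{-\mathbb EZ_i}\le1,$$
and the same holds for $-Z_i$. Call the round *misleading* for $(x,u)$ if $\sum_iZ_i^2\le1$ and $|\sum_i(Z_i-\mathbb EZ_i)|>5$. By Markov's inequality,
$$\mathbb P(\text{misleading})\le2e^{-4}\le1/20.\tag{6}$$

*Flags are rare on average.* Since $u$ is $1$-Lipschitz, a clipped level-$j$ difference is at most $|Y_{2^j}(x)-Y_{2^{j-1}}(x)|$ in absolute value. By Lemma 3.1(a),
$$\mathbb E_{x\sim\mu}\mathbb E\,(Y_{2^j}(x)-Y_{2^{j-1}}(x))^2\le2(5+10)D^2/2^j .$$
For a pair drawn in proportion to the current weights, it follows that
$$\mathbb P(\text{flagged})\le\mathbb E\sum_iZ_i^2\le\sum_{j=0}^J\frac{30D^2}{2^jn_j\varepsilon^2}\le\frac1{20}.\tag{7}$$

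*Combining the rounds.* By (7), the expected total weight grows by a factor of at most $1.05$ per round. A pair flagged at least $Q/4$ times has weight at least $2^{Q/4}$. The probability that such a pair exists is therefore at most
$$|A'||\mathcal U|\,1.05^Q\,2^{-Q/4}\le|\mathcal X|Ne^{-Q/9}\le\tfrac12N^{-2}.$$
By (6), the number $m$ of misleading rounds of any fixed pair satisfies $\mathbb E2^m\le1.05^Q$. So the same bound holds for the probability that some pair has at least $Q/4$ misleading rounds.

Outside these two events, every pair has more than $Q/2$ rounds that are neither flagged nor misleading. By (5), the values recorded in those rounds have error at most $7\varepsilon$. Hence so does the median.

*Cost.* Since $2^J\le n/3$, a round uses at most
$$\sum_{j=0}^J3\ell\,2^jn_j\le4\ell(J+1)n$$
evaluations. It has at most $2\ell$ stages, so filling adds at most $2\ell\mathbb B$ actions. The claim follows because $Q$, $\ell$ and $J+1$ are at most $CL$. ∎

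*Proof of Theorems 3.2 and 4.1.* Number the phases $p=0,1,\ldots$ and put $\varepsilon_p=2^{-p}$. There are at most $\min(N,CL)$ phases. With probability at least $1-1/N$, the accuracy guarantee of Lemma B.1 holds in every completed phase. All payoff gaps are at most $4$, so the complementary event contributes at most $4$ to $\mathbb ER$. We work on the good event.

For MESR, $|\hat h-h|\le a\varepsilon_p$ on the active set, with $a=7$.

For Risk-MESR, the true law $\nu_x$ matches the estimates, so a matching $\hat\nu_x$ exists. The function $t\mapsto\mathbb E_{\hat\nu_x}u_t-\mathbb E_{\nu_x}u_t$ is at most $14\varepsilon_p$ in absolute value on the grid. It is $1$-Lipschitz, being a difference of two nondecreasing $1$-Lipschitz functions. It is therefore at most $15\varepsilon_p$ in absolute value on $[0,1]$. Thus $|\hat h-h|\le a\varepsilon_p$ with $a=15\Lambda$.

In both cases the elimination threshold is $2a\varepsilon_p$. An optimal action is never removed, and every survivor of phase $p$ has gap at most $4a\varepsilon_p$. Every action taken in phase $p$ therefore has gap at most $8a\varepsilon_p$.

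When line 5 of Algorithm 2 is reached, either $\varepsilon<4W/N$ or only the optimal action $\bot$ is active. That line contributes at most $32aW$. By Lemma B.1,
$$R\le32aW+Ca\sum_p\Big[\min\Big(N\varepsilon_p,\frac{L^4D^2}{\varepsilon_p}\Big)+L^3W+L^2\mathbb B\,\varepsilon_p\Big].$$
Splitting at $\varepsilon_p=L^2D/\sqrt N$ bounds the sum of the minima by two geometric series, with total at most $4L^2D\sqrt N$. The other terms sum to at most $CL^4W+2L^2\mathbb B$. ∎

## Appendix C: Proof of Theorem 3.3

We bound $R^*$ from below in three ways. In each proof we specify a problem, fix any policy, and write $r=\sup_P\mathbb ER$.

**Lemma C.1.** *$R^*\ge W/16$, even if $P$ is restricted to point masses.*

*Proof.* Let $U$ and $F$ attain $W$. For each $x\in U$ there is $G_x\in\mathcal F$ that agrees with $F$ on $U\setminus x$ and satisfies
$$g_x:=|G_x(x)-F(x)|\ge\tfrac12w(x\mid F_{U\setminus x}).$$
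Choose $s$ so that $A=\{x\in U:s(G_x(x)-F(x))>0\}$ has $\sum_{x\in A}g_x\ge W/4$. Set $c(x)=s(F(x)+G_x(x))/2$.

When all replicates equal $F$, each $x\in A$ has payoff $-g_x/2$ and $\bot$ is optimal. Let $p_x$ be the probability that $x$ is ever evaluated in this case. Then
$$r\ge\sum_{x\in A}p_xg_x/2.$$

When all replicates equal $G_x$, the payoff of $x$ is $g_x/2$ and all other payoffs are nonpositive. The observations agree with those under $F$ until $x$ is evaluated, so $r\ge(1-p_x)Ng_x/2$. Averaging over $x\in A$ and using $|A|\le N$ gives
$$r\ge\sum_{x\in A}(1-p_x)g_x/2.$$
Adding the two displayed bounds on $r$ gives $2r\ge W/8$. ∎

**Lemma C.2.** *$R^*\ge(D\sqrt N-2W)/16$.*

*Proof.* Let $U$ and $P$ attain $D$. Put $m=|U|$ and $t=\sqrt{m/N}$. For $x\in U$ define
$$e_x=F(x)-\mathbb E_P[F(x)\mid F_{U\setminus x}],\qquad\sigma_x=\operatorname{sd}_P(x\mid F_{U\setminus x}),\qquad w_x=w(x\mid F_{U\setminus x}),$$
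and, with $0/0=0$,
$$\psi_x=\frac{t\,e_x}{\sigma_x+2tw_x}.$$
Both $\sigma_x$ and $w_x$ are functions of $F_{U\setminus x}$, and $|e_x|\le w_x$. Therefore
$$|\psi_x|\le\tfrac12,\qquad\mathbb E_P[\psi_x\mid F_{U\setminus x}]=0,\qquad\mathbb E_P[\psi_x^2\mid F_{U\setminus x}]\le t^2.\tag{8}$$

*The alternatives.* Let $P_x$ have density $1+\psi_x$ with respect to $P$. By (8), it is a distribution on $\mathcal F$ under which $F_{U\setminus x}$ has the same law as under $P$. It raises the mean at $x$ by
$$\Delta_x=\mathbb E_P[\psi_xe_x]=t\,\mathbb E_P\frac{\sigma_x^2}{\sigma_x+2tw_x}\ge0.$$
Since $\sigma^2/(\sigma+z)\ge\sigma-z$ for $\sigma,z\ge0$, and $\sum_xw_x\le W$, we have
$$\sum_{x\in U}\Delta_x\ge t\sqrt m\,D-2t^2W=\frac mN\big(D\sqrt N-2W\big).\tag{9}$$

Take $A=U$, $s=1$ and $c(x)=\mathbb E_PF(x)+\Delta_x/2$, which lies in $[0,1]$. Under $P$, each $x$ has payoff $-\Delta_x/2$. Under $P_x$, the payoff of $x$ becomes $\Delta_x/2$ and all other payoffs are unchanged.

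*Indistinguishability.* Let $E_x$ be the event that $x$ is evaluated more than $N/(2m)$ times, and let $p_x$ be its probability under $P$. To compare $P$ with $P_x$, condition on the policy's random seed and on $(F_i)_{U\setminus x}$ for all replicates $i$. These have the same law under both distributions.

Given them, the values $F_i(x)$ are independent. By (8) and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the Kullback–Leibler divergence between the two conditional laws of each $F_i(x)$ is
$$-\mathbb E_P[\log(1+\psi_x)\mid F_{U\setminus x}]\le t^2.$$
This bound holds for every replicate, whichever one the policy selects. Repeating an evaluation adds no divergence.

Under the conditioning, $E_x$ is determined by the results of the first $\lfloor N/(2m)\rfloor$ evaluations at $x$. By the chain rule, their total divergence is at most $t^2N/(2m)=1/2$. Pinsker's inequality shows that $E_x$ has probability at most $p_x+1/2$ under $P_x$.

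*Regret.* Under $P$ the idle action is optimal, so
$$r\ge\frac N{4m}\sum_{x\in U}\Delta_xp_x .$$
Under $P_x$, if $E_x$ fails, at least $N/2$ actions have gap at least $\Delta_x/2$. Thus $r\ge\frac N4\Delta_x(\frac12-p_x)$, and averaging over $x$ gives
$$r\ge\frac N{4m}\sum_{x\in U}\Delta_x\big(\tfrac12-p_x\big).$$
Adding the two displayed bounds and using (9) gives $2r\ge(D\sqrt N-2W)/8$. ∎

**Lemma C.3.** *$R^*\ge\mathbb B/4$.*

*Proof.* Let $A=\{x\}$ for a condition that takes both values $0$ and $1$, with $s=1$ and $c(x)=1/2$. Consider the two corresponding point masses. The first batch has the same law under both, and the two gaps of any action sum to $1/2$. Hence $2r\ge\mathbb B/2$. ∎

Combining the three lemmas,
$$D\sqrt N+W+\mathbb B=(D\sqrt N-2W)+3W+\mathbb B\le(16+48+4)R^*.\qquad∎$$

## Appendix D: Proof of Theorem 3.4

**The class and the problem.** Let $K=b^2$ and $\alpha=b^{-1/2}$. Let $\mathbb K$ be the field with $K$ elements, and let $\beta:\mathbb K\to\{0,1\}$ take each value $K/2$ times. Put $\mathcal X=\mathbb K\cup\{x_0\}$. The class consists of all $F$ with $F(x_0)\in\{0,1\}$ and
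$$F(x)=\alpha\max\{\beta(q(x)),\,\mathbf 1[x\in Z]\}\qquad(x\in\mathbb K),$$
where $q$ is a polynomial over $\mathbb K$ of degree less than $b$, and $Z\subset\mathbb K$ has at most one element. Take $A=\mathcal X$, $s=1$, $c(x_0)=1/2$, and $c=\alpha/2$ on $\mathbb K$.

**Upper bound.** We have $W\le1+\alpha K\le2\sqrt N$. Apply (1), and use the entropy bound (2) for $F/\alpha$ on $\mathbb K$. This gives
$$D^2\le\tfrac14+\alpha^2\log\big((K+1)K^b\big)\le C\log b .$$
By Theorem 3.2, MESR has expected regret $\widetilde{\mathcal O}(\sqrt N)$.

**Case (i).** We use the following bound from the proof of Theorem 5.1 in [22]. Let $N\ge K\ge2$ and $\eta=\frac14\sqrt{K/N}$. Suppose one uniformly random arm out of $K$ is Bernoulli$(1/2+\eta)$ and the others are Bernoulli$(1/2)$. Then every bandit policy has expected regret at least $\sqrt{KN}/20$.

For $z\in\mathbb K$, define $P_z$ as follows. Set $F(x_0)=0$ and draw $q$ uniformly. Independently, set $Z=\{z\}$ with probability $2\eta$ and $Z=\emptyset$ otherwise.

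The values of $q$ at any $b$ distinct points are independent and uniform. Hence the values $F(x)/\alpha$ at any $b$ distinct points of $\mathbb K$ are independent Bernoulli variables. Their mean is $1/2+\eta$ at $z$ and $1/2$ elsewhere.

For a policy satisfying (i), every new evaluation in $\mathbb K$ is thus a fresh pull in this bandit. A repeated evaluation is a pull whose result is ignored. An action $x_0$ or $\bot$ can be replaced by an ignored pull of any arm, which does not increase the regret. Therefore some $P_z$ gives
$$\mathbb ER\ge\alpha\sqrt{KN}/20=N^{2/3}/20 .$$

**Case (ii).** Let $\eta=1/(8b)$. Under $P_\pm$, let $F=0$ on $\mathbb K$ and let $F(x_0)$ be Bernoulli$(1/2\pm\eta)$. The policy uses at most $b^2$ replicates, and we may reveal all of them in advance. Their total Kullback–Leibler divergence is
$$b^2\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le16b^2\eta^2=\frac14 .$$
The total variation distance is therefore at most $8^{-1/2}$.

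Under $P_+$, every action other than $x_0$ has gap at least $\eta$. Under $P_-$, the action $x_0$ has gap $\eta$. The two expected regrets thus sum to at least $\eta N(1-8^{-1/2})$. The larger of them is at least $b^2/25=N^{2/3}/25$. ∎
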